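# Sharp Bounds for Column Selection via Greedy Approximation of SVD

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $A\in\mathbb R^{m\times n}$ have rank $r$, and let $A_k$ be its best approximation of rank $k<r$. The greedy algorithm of Çivril and Magdon-Ismail builds a column sub-matrix $C$ by fitting the top $k$ singular vectors of $A$. We determine how many columns it needs to achieve

$$\|A-CC^+A\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2 .$$

Over matrices of coherence $\mu(A)\le K$, the worst case is

$$(1+o(1))\left(\frac k\epsilon+k\log_3K^2\right)$$

as $k$ and $1/\epsilon+\log K$ tend to infinity. Earlier bounds for this algorithm grow like $K^2$. Our upper bound also holds for the common greedy rule that uses no SVD.

We then show that the dependence on the matrix disappears if the top $k$ singular values are made equal before the same procedure is run. For every $c\ge k$, the first $c$ columns then give a squared error ratio of at most $1+7k/(c-k+7)$. This is the optimal value $k+1$ at $c=k$. As $\epsilon\to0$, the ratio $1+\epsilon$ is reached with an asymptotically optimal $(1+o(1))k/\epsilon$ columns. The running time remains $O(SVD(A_k)+mnc)$. We also give spectral norm bounds for both algorithms. All results assume exact arithmetic.

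## 1. Introduction

The truncated singular value decomposition is the most accurate rank-$k$ summary of a data matrix, but its vectors mix all the columns of the data. When the columns are genes, sensors or sample points, one would rather keep a few of them and reconstruct the rest. The simplest way to choose them is greedily, each time adding the column that helps the most. Such rules are deterministic and do very well in experiments [1, 12]. Their guarantees, however, have lagged behind those of sampling methods.

Çivril and Magdon-Ismail [1] proposed to choose columns greedily so as to fit $U_k\Sigma_k$, the top $k$ left singular vectors scaled by their singular values. They proved that

$$O\left(\frac{k^2\log k}{\epsilon^2}\,\mu^2(A)\ln\frac{\sqrt k\,\kappa}{\epsilon}\right),\qquad \kappa=\frac{\|A_k\|_F}{\|A-A_k\|_F},$$

columns give relative error $1+\epsilon$. Here the coherence $\mu(A)$ measures how badly conditioned a basis of normalized columns can be. They expected that $\mu(A)$ could be eliminated, that an analysis specific to the SVD would give much more, and that spectral norm bounds might hold. This paper answers all three questions.

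### 1.1. Our Contributions

We work with squared errors, which changes $\epsilon$ by a constant factor. We allow the target $U_q\Sigma_q$ for any $q\ge k$. The case $q=k$ is the algorithm of [1]. The case $q=r$ is the rule that adds the column reducing $\|A-CC^+A\|_F$ the most, which needs neither the SVD nor $k$.

**Theorem 1.1.** *Let $1\le k\le q\le r$, $k<r$, $0<\epsilon<1$ and $\mu=\mu(A)$. The greedy algorithm with target $U_q\Sigma_q$ achieves*

$$\|A-CC^+A\|_F^2\le\|A-CC^+A_q\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$$

*with a number of columns $c$ that satisfies both*

$$c\le\frac k\epsilon+k\log_3\mu^2+k\ln\frac{1+\ln\mu^2}{\epsilon}+17k,\tag{1}$$

$$c\le\frac k\epsilon+k\log_3(1+\kappa^2)+k\ln\frac1\epsilon+10k.\tag{2}$$

Thus either of the two matrix parameters in the bound of [1] can be dropped, and the other enters only through an additive logarithm. They cannot both be dropped, and the base 3 is the correct one.

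**Theorem 1.2.** *Let $k\ge2$, $0<\epsilon<1$ and $K\ge4$. There is a matrix $A$ of full column rank, with $\mu(A)\le K$ and $\kappa\le K$, on which the greedy algorithm with target $U_k\Sigma_k$ needs at least*

$$\frac k\epsilon+(k-1)\log_3K^2-4k$$

*columns to achieve $\|A-CC^+A\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$.*

The top $k$ singular values of these hard matrices are within a factor 2 of each other. When they are exactly equal, the difficulty vanishes. We can always arrange this by raising $\sigma_2,\dots,\sigma_k$ to $\sigma_1$, running the greedy procedure on the modified matrix, and returning the corresponding columns of $A$. We call this algorithm *Equalized*.

**Theorem 1.3.** *Let $1\le k<r$. For every $c\ge k$, the sub-matrix $C$ formed by the first $c$ choices of Equalized satisfies*

$$\|A-CC^+A_k\|_F^2\le\left(1+\frac{7k}{c-k+7}\right)\|A-A_k\|_F^2,\tag{3}$$

$$\|A-CC^+A_k\|_2^2\le\|A-A_k\|_2^2+\frac{20\sqrt{k(c+1)}}{(c-k+1)^{3/2}}\,\|A-A_k\|_F^2.\tag{4}$$

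*If $0<\epsilon<1$ and $c\ge k/\epsilon+k\ln(1/\epsilon)+4k$, the factor in (3) can be replaced by $1+\epsilon$.*

The approximation $CC^+A_k$ has rank at most $k$, and $CC^+A$ is at least as accurate in both norms. For $c\ge2k$, the coefficient in (4) is $O(\sqrt k/c)$. Theorem 4.4 shows that this order cannot be improved for either algorithm.

### 1.2. Comparison to Related Work

The analysis in [1] extends Natarajan's theorem on sparse approximation [3], which applies to an arbitrary target. The later version [2] saves a factor of $k$ but remains quadratic in the coherence. For arbitrary targets, a polynomial dependence on conditioning is necessary for greedy methods [14, 15]. Under a small-set expansion hypothesis, it is necessary for all efficient methods [16]. Bound (1) shows that singular vectors are exponentially easier targets in this respect.

The rule $q=r$ appears in Farahat, Ghodsi and Kamel [9]. The analyses of Altschuler et al. [10] and of Boutsidis, Liberty and Sviridenko [11] compare it with the best $k$ columns, and lose a polynomial in a condition number. Fornace and Lindsey [12] compare it with volume sampling and obtain bounds in terms of the spectrum. See [18] for a recent survey.

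The closest result to (2) is due to Chen, Epperly, Tropp and Webber [13]. They show that $k/\epsilon+k\ln((1+\kappa^2)/\epsilon)$ random pivots suffice in expectation. Our Lemmas 2.1 and 2.2 adapt their argument, which builds on adaptive sampling [4], and these lemmas alone give (2) with a natural logarithm. To our knowledge, the logarithmic dependence on $\mu(A)$, the base 3 and its optimality are new. Determinants have been used before to analyze greedy algorithms, for example in [17], and misleading columns appear in the lower bounds of [10, 14].

For unrestricted algorithms, the ratio $k+1$ is optimal with $k$ columns [4], and asymptotically $k/\epsilon$ columns are needed for the ratio $1+\epsilon$ [5, 7]. Guruswami and Sinop [6] achieve $1+k/(c-k+1)$ for $CC^+A$. Their deterministic algorithm needs $c$ in advance and takes $O(cnm^3\log m)$ time with classical matrix multiplication. Boutsidis, Drineas and Magdon-Ismail [7] obtain a rank-$k$ reconstruction from $(2+o(1))k/\epsilon$ columns by a randomized algorithm. Their separate spectral norm algorithm does not lose the factor $\sqrt k$ that appears in (4).

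Osinsky [8] attains $k+1$ deterministically, with one SVD and $O(mnk)$ further operations. Our Lemma 2.4 is a version of his induction. Theorem 1.3 shows that a single greedy pass matches his guarantee at $c=k$, has the optimal leading term for large $c$, and stays within a constant factor of the bound of [6] in between.

### 1.3. Notation and Preliminaries

The nonzero singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_r$. We fix an SVD and write $A_q=U_q\Sigma_qV_q^T$ for its truncation. The time to compute the top $k$ singular triples is $SVD(A_k)$. Throughout,

$$\tau=\|A-A_k\|_F^2>0 .$$

The $j$th column of $A$ is $A^{(j)}$, and we assume that no column is zero. We write $P_W$ for the orthogonal projector onto a subspace $W$, and $X\preceq Y$ if $Y-X$ is positive semidefinite.

For any orthogonal projector $P$, the matrices $(I-P)A_q$ and $A-A_q$ have orthogonal row spaces. Hence

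$$\begin{aligned}\|A-PA_q\|_F^2&=\|(I-P)A_q\|_F^2+\|A-A_q\|_F^2,\\ \|A-PA_q\|_2^2&\le\|(I-P)A_q\|_2^2+\|A-A_q\|_2^2.\end{aligned}\tag{5}$$

Also $\|(I-P)A\|\le\|A-PA_q\|$ in both norms, since $(I-P)A=(I-P)(A-PA_q)$.

Following [1], scale the columns of $A$ to unit length, and let $\mu(A)$ be the largest value of $1/\sigma_r(\mathbf C)$ over all sub-matrices $\mathbf C$ formed by $r$ independent scaled columns. Our upper bound uses only the following consequence. If $W$ is spanned by columns of $A$ and the column $a$ is not in $W$, then

$$\operatorname{dist}(a,W)\ge\|a\|_2/\mu(A).\tag{6}$$

To see this, extend $a$ and a basis of columns for $W$ to such a sub-matrix $\mathbf C$. Then $\operatorname{dist}(a,W)/\|a\|_2=\|\mathbf Cx\|_2$ for a vector $x$ with one entry equal to 1, and $\|\mathbf Cx\|_2\ge\sigma_r(\mathbf C)$.

## 2. Greedy Approximation of an Equalized SVD

We prove Theorem 1.3 first, because it supplies the existence result needed for Theorem 1.1.

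### 2.1. The Algorithm

Algorithm 1 restates the procedure of [1] with a budget of $c$ columns. Ties may be broken arbitrarily. In all our uses $B$ lies in the column space of $A$, so a candidate exists whenever $B_l\ne0$. If the procedure halts early, all later quantities keep their final values.

---
**Algorithm 1** GREEDY$(A,B,c)$

1. Set $G_0=\{0\}$.
2. For $l=0,\dots,c-1$:
   - Put $P_l=P_{G_l}$ and $B_l=(I-P_l)B$. If $B_l=0$, go to step 3.
   - For each column $a\notin G_l$, let $v=(I-P_l)a/\|(I-P_l)a\|_2$, and give $a$ the score $\|B_l^Tv\|_2^2$.
   - Choose a column $a_l$ of highest score, and set $G_{l+1}=G_l+\operatorname{span}(a_l)$.
3. Return the indices of the chosen columns.

---
**Algorithm 2** EQUALIZED$(A,k,c)$

1. Compute $U_k,\Sigma_k,V_k$, and form $\tilde A=\sigma_1U_kV_k^T+(A-A_k)$.
2. Return the columns of $A$ indexed by GREEDY$(\tilde A,\sigma_1U_k,c)$.

---

### 2.2. Implementation Details and Running Time Analysis

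Forming $\tilde A$ and the initial product $B^T\tilde A$ costs $O(mnk)$. As in [1], each step changes $(I-P_l)\tilde A$, $B_l$ and $B_l^T\tilde A$ by rank-one matrices, so all scores can be refreshed in $O(mn)$ time. For $c\ge k$, the total is $O(SVD(A_k)+mnc)$. The choices do not depend on $c$, so one run serves all smaller budgets.

### 2.3. Performance Analysis

We begin with Greedy on an arbitrary matrix $A$, with target $B=U_q\Sigma_q=AV_q$. Let $v_l$ be the unit vector $v$ belonging to $a_l$, and define

$$M_l=B_l^TB_l,\qquad w_l=B_l^Tv_l=B^Tv_l,\qquad g_l=\|w_l\|_2^2,$$

$$f_l=\|A-P_lA_q\|_F^2=\operatorname{tr}M_l+\|A-A_q\|_F^2,\qquad b_l=f_l-\tau .$$

Since $P_{l+1}=P_l+v_lv_l^T$, we have

$$M_{l+1}=M_l-w_lw_l^T,\qquad f_{l+1}=f_l-g_l .$$

The goal is $b_l\le\epsilon\tau$. When $q=k$, we have $b_l=\operatorname{tr}M_l$. The first lemma is where we use the fact that the target consists of singular vectors.

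**Lemma 2.1.** *If $B_l\neq0$, then $g_l\ge\|M_l\|_F^2/f_l$. If $b_l>0$, then $\|M_l\|_F^2\ge b_l^2/k$.*

*Proof.* Let $R=(I-P_l)A$. The greedy choice gives $\|B_l^TR^{(j)}\|_2^2\le g_l\|R^{(j)}\|_2^2$ for every $j$. Summing over $j$ and using $B_l=RV_q$, we get

$$\|M_l\|_F^2=\|B_l^TRV_q\|_F^2\le\|B_l^TR\|_F^2\le g_l\|R\|_F^2\le g_lf_l .$$

Since $M_l\preceq\Sigma_q^2$, the $q-k$ smallest eigenvalues of $M_l$ sum to at most $\tau-\|A-A_q\|_F^2$. The $k$ largest therefore sum to at least $b_l$. The second claim follows by Cauchy–Schwarz. ■

This already gives the right rate once the error is comparable to $\tau$.

**Lemma 2.2.** *Let $0<\epsilon\le\beta$, and suppose that $b_{l_0}\le\beta\tau$. Then $b_l\le\epsilon\tau$ whenever*

$$l\ge l_0+k\left(\frac1\epsilon-\frac1\beta+\ln\frac\beta\epsilon\right).$$

*Proof.* The function $\psi(b)=k(\tau/b-\ln b)$ is decreasing and convex for $b>0$, with $-\psi'(b)=k(b+\tau)/b^2$. If $b_{j+1}>0$, Lemma 2.1 gives

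$$\psi(b_{j+1})-\psi(b_j)\ge g_j\,kf_j/b_j^2\ge1 .$$

So if $l\ge l_0$ and $b_l>\epsilon\tau$, then $l-l_0<\psi(\epsilon\tau)-\psi(\beta\tau)$, which is the claim. ■

Lemma 2.1 also controls the spectral norm, because a large eigenvalue of $M_l$ forces a large gain.

**Lemma 2.3.** *If $q=k$ and $l_0\le c$, then $\|M_c\|_2^2\le f_{l_0}b_{l_0}/(c-l_0+1)$.*

*Proof.* Assume $M_c\ne0$, and run one more step so that $g_c$ is defined. For $l_0\le l\le c$, we have $\|M_c\|_2^2\le\|M_l\|_F^2\le f_{l_0}g_l$. These gains sum to $b_{l_0}-b_{c+1}\le b_{l_0}$. ■

For the rest of this section, all quantities refer to the run on $\tilde A$ with $q=k$. The matrix $\tilde A$ has the same $\tau$ as $A$. It has $\tilde A_k=\sigma_1U_kV_k^T$, so $M_0=LI_k$ with $L=\sigma_1^2$. The next lemma shows that each of the first $k$ steps removes one eigenvalue $L$, up to a remainder bounded independently of $L$.

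**Lemma 2.4.** *For $0\le l\le k$, the $l$ smallest eigenvalues of $M_l$ sum to at most $\frac{k+1}{k+1-l}\tau-\tau$. In particular, $b_k\le k\tau$.*

*Proof.* Since $M_l=LI-\sum_{j<l}w_jw_j^T$, its $k-l$ largest eigenvalues equal $L$. The others sum to $t_l-\tau$, where $t_l=f_l-(k-l)L$. Let $l<k$ and $p=k-l$. By Lemma 2.1,

$$g_l\ge\frac{pL^2}{pL+t_l}\ge L-\frac{t_l}p .$$

Therefore $t_{l+1}=t_l+L-g_l\le t_l(p+1)/p$. Starting from $t_0=\tau$, the product telescopes to $t_l\le\tau(k+1)/(k+1-l)$. ■

The estimates for $l<k$ remain useful after step $k$. They show that a large remaining error is concentrated in a few directions, where Greedy removes it quickly.

**Lemma 2.5.** *If $l\ge k$ and $b_l>0$, then $g_l\ge b_l^2/(7k\tau)$.*

*Proof.* If $f_l\le3\tau$, this follows from Lemma 2.1. Otherwise let $y=(k+1)\tau/f_l$. By Lemma 2.4, $1\le y<(k+1)/3$. Put $p=\lceil3y\rceil-1$, so that $2\le p\le k$ and $p<3y\le p+1$.

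Since $M_l\preceq M_{k-p}$, Lemma 2.4 shows that the $k-p$ smallest eigenvalues of $M_l$ sum to at most

$$\frac{k+1}{p+1}\tau-\tau\le\frac{f_l}3-\tau .$$

The $p$ largest thus sum to at least $2f_l/3$, and so $\|M_l\|_F^2\ge4f_l^2/(9p)$. Lemma 2.1 now gives

$$g_l\ge\frac{4f_l}{27y}=\frac{4f_l^2}{27(k+1)\tau}.$$

Finally, $b_l\le k\tau$ implies $f_l/(k+1)\ge b_l/k$. The lemma follows because $f_l\ge b_l$ and $4/27>1/7$. ■

**Proof of Theorem 1.3:** We first transfer errors from $\tilde A$ to $A$. The matrix

$$D=I-U_k(I-\Sigma_k/\sigma_1)U_k^T$$

satisfies $\|D\|_2\le1$, $D\tilde A=A$ and $D\tilde A_k=A_k$. Let $\tilde C$ consist of the chosen columns of $\tilde A$, so that $C=D\tilde C$. Then

$$(I-CC^+)A_k=(I-CC^+)\,D\,(I-\tilde C\tilde C^+)\tilde A_k .$$

Together with (5), this gives

$$\|A-CC^+A_k\|_F^2\le\tau+b_c,\qquad\|A-CC^+A_k\|_2^2\le\sigma_{k+1}^2+\|M_c\|_2 .$$

We may assume $b_c>0$. For $k\le l<c$, Lemma 2.5 gives

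$$\frac1{b_{l+1}}-\frac1{b_l}\ge\frac{g_l}{b_l^2}\ge\frac1{7k\tau}.$$

Since $b_k\le k\tau$, we obtain $b_c\le7k\tau/(c-k+7)$, which is (3).

In particular $b_{2k}\le7\tau$. Apply Lemma 2.2 with $l_0=2k$ and $\beta=7$. As $2-\frac17+\ln7<4$, this proves the last assertion of the theorem.

For (4), put $s=c-k+1$ and $l_0=k+\lfloor(c-k)/2\rfloor$. Both $l_0-k+7$ and $c-l_0+1$ are at least $s/2$. Hence $b_{l_0}\le14k\tau/s$ and $f_{l_0}\le14(c+1)\tau/s$. Lemma 2.3 yields $\|M_c\|_2^2\le392\,k(c+1)\tau^2/s^3$, and $\sqrt{392}<20$. ■

## 3. Greedy Approximation of the Original SVD

We return to the run on $A$ with target $U_q\Sigma_q$. By Lemma 2.2, it remains to count the steps taken while the error is large. Fix $\beta\ge1$, and let $l_0$ be the first index with $b_{l_0}\le\beta\tau$. If $l_0=0$ there is nothing to count. Otherwise let $T=l_0-1$, so that $b_T>\beta\tau$. Put

$$\theta=\frac{\beta\tau}k,\qquad d_l=\ln\frac{\det(I+M_l/\theta)}{\det(I+M_{l+1}/\theta)} .$$

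The matrix determinant lemma and the Woodbury identity give

$$e^{-d_l}=1-w_l^T(\theta I+M_l)^{-1}w_l=v_l^T\left(I+B_lB_l^T/\theta\right)^{-1}v_l.\tag{7}$$

A single $d_l$ may be small. Such a step, however, increases the effective rank $f_l^2/\|M_l\|_F^2$, which cannot exceed $4k$. The next lemma turns this into an amortized lower bound of $\ln3$ per step.

**Lemma 3.1.** *For every $J\subseteq\{0,\dots,T-1\}$,*

$$|J|\ln3\le\sum_{l\in J}d_l+8k+\tfrac23(T-|J|).$$

*Proof.* For $l\le T$, let $s_l=\|M_l\|_F^2$ and $\phi_l=f_l^2/s_l$. Since $b_l>\tau$, we have $f_l\le2b_l$. Lemma 2.1 then gives

$$0<\phi_l\le4k,\qquad g_l\ge b_l/(2k).\tag{8}$$

Fix $l<T$, and set $x_l=w_l^TM_lw_l/g_l^2$ and $\Delta=g_lf_l/s_l$. We have $x_l\ge1$ because $M_l\succeq w_lw_l^T$, and $\Delta\ge1$ by Lemma 2.1. Expanding $\|M_l-w_lw_l^T\|_F^2$ gives $s_{l+1}=s_l-(2x_l-1)g_l^2$.

The function $f^2/s$ is jointly convex for $s>0$. Its tangent plane at $(f_l,s_l)$ gives

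$$\phi_{l+1}-\phi_l\ge(2x_l-1)\Delta^2-2\Delta\ge2x_l-3,$$

where the last step holds because the middle expression is nondecreasing for $\Delta\ge1$. Sum this over all $l<T$, and use $2x_l-3\ge-1$ for $l\notin J$. We obtain

$$\sum_{l\in J}(2x_l-3)\le4k+T-|J|.\tag{9}$$

Next, Cauchy–Schwarz gives

$$w_l^T(\theta I+M_l)^{-1}w_l\ge\frac{g_l^2}{w_l^T(\theta I+M_l)w_l}=\frac1z,\qquad z=x_l+\frac\theta{g_l}>1 .$$

By (7), $d_l\ge\ln\frac z{z-1}$. This function is convex for $z>1$, with value $\ln3$ and slope $-4/3$ at $z=3/2$. Hence

$$d_l\ge\ln3-\frac23(2x_l-3)-\frac{4\theta}{3g_l}.\tag{10}$$

Finally, (8) gives

$$\sum_{l<T}\frac1{g_l}\le4k^2\sum_{l<T}\frac{g_l}{b_l^2}\le4k^2\sum_{l<T}\left(\frac1{b_{l+1}}-\frac1{b_l}\right)\le\frac{4k^2}{\beta\tau}=\frac{4k}\theta .$$

Summing (10) over $J$ and inserting this estimate and (9) proves the lemma, since $\frac83k+\frac{16}3k=8k$. ■

We now bound the sum of the $d_l$ from above. The idea is to follow a fixed set of good columns. Each of them can approach $G_l$ by a total factor of at most $\mu$ before it falls into $G_l$ altogether.

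**Lemma 3.2.** *Let $F$ be spanned by $p$ columns of $A$, and let $J=\{l<T:a_l\notin F+G_l\}$. Then $T-|J|\le p$, and*

$$\sum_{l\in J}d_l\le p\ln\mu^2+\frac{\|(I-P_F)B\|_F^2}\theta .$$

*Proof.* The nonnegative integer $\dim(F+G_l)-\dim G_l$ is at most $p$ initially. It is unchanged at steps in $J$, and drops by one at the other steps. Hence $T-|J|\le p$.

For $l\in J$, let $z_l$ be the normalized component of $a_l$ orthogonal to $F+G_l$. These vectors are orthonormal and orthogonal to $F$, so

$$\sum_{l\in J}\|B^Tz_l\|_2^2\le\|(I-P_F)B\|_F^2 .$$

Since $z_l\perp G_l$, we have $B_l^Tz_l=B^Tz_l$ and

$$v_l^Tz_l=\frac{\operatorname{dist}(a_l,F+G_l)}{\operatorname{dist}(a_l,G_l)}>0 .$$

By Cauchy–Schwarz and (7), $(v_l^Tz_l)^2\le e^{-d_l}\left(1+\|B^Tz_l\|_2^2/\theta\right)$. Thus

$$d_l\le-2\ln(v_l^Tz_l)+\|B^Tz_l\|_2^2/\theta,$$

and it suffices to prove that $\prod_{l\in J}v_l^Tz_l\ge\mu^{-p}$.

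Let $y_1,\dots,y_p$ be the normalized columns spanning $F$, and let $W_{l,i}=G_l+\operatorname{span}(y_1,\dots,y_i)$. Then

$$\prod_{l\in J}v_l^Tz_l=\prod_{i=1}^p\ \prod_{l\in J}\frac{\operatorname{dist}(a_l,W_{l,i})}{\operatorname{dist}(a_l,W_{l,i-1})},\tag{11}$$

and all these distances are positive. Fix $i$, and put $\delta_l=\operatorname{dist}(y_i,W_{l,i-1})$. This sequence is nonincreasing, and by (6) its nonzero terms lie in $[1/\mu,1]$.

If $\delta_l=0$, the corresponding factor in (11) is 1. Otherwise, project $a_l$ and $y_i$ onto $W_{l,i-1}^\perp$, and compute the area of their parallelogram in two ways:

$$\delta_l\,\operatorname{dist}(a_l,W_{l,i})=\operatorname{dist}(a_l,W_{l,i-1})\,\delta_{l+1}.$$

So $\delta_{l+1}>0$, and the factor equals $\delta_{l+1}/\delta_l$. Such ratios are at most 1. The inner product in (11) is therefore at least the product of $\delta_{l+1}/\delta_l$ over all $l<T$ with $\delta_{l+1}>0$. That product telescopes and is at least $1/\mu$. ■

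**Proof of Theorem 1.1:** For (2), take $\beta=1$ and $J=\{0,\dots,T-1\}$. The sum of the $d_l$ telescopes, so

$$\sum_{l<T}d_l\le\sum_{i=1}^q\ln\left(1+\frac{k\sigma_i^2}\tau\right)\le k\ln(1+\kappa^2)+k .$$

Here we used concavity for $i\le k$, and $\ln(1+x)\le x$ for $i>k$. Lemma 3.1 gives $l_0\le k\log_3(1+\kappa^2)+8.2k+1$. By Lemma 2.2, at most $k(1/\epsilon-1+\ln(1/\epsilon))+1$ further steps are needed. Since $7.2k+2\le10k$, this proves (2).

For (1), let $h=1+\ln\mu^2$. By (3), there is a subspace $F$ spanned by $p\le k+\lfloor k/h\rfloor$ columns with

$$\|(I-P_F)B\|_F^2\le\|(I-P_F)A\|_F^2\le(1+7h)\tau\le8h\tau .$$

Take $\beta=8h$, so that the right side equals $k\theta$. Note that $p\le2k$ and $p\ln\mu^2\le k\ln\mu^2+k$. With $J$ as in Lemma 3.2, the two lemmas give

$$|J|\ln3\le(k\ln\mu^2+2k)+8k+\tfrac43k .$$

Hence $l_0\le|J|+p+1\le k\log_3\mu^2+12.4k+1$. By Lemma 2.2, at most $k/\epsilon+k\ln(8h/\epsilon)+1$ further steps are needed. Since $(12.4+\ln8)k+2\le17k$, this proves (1). ■

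Continuing the run gives a spectral norm bound for the algorithm of [1].

**Corollary 3.3.** *Let $q=k$ and $0<\epsilon<1$. If Greedy runs for $\lceil k/\epsilon\rceil$ more steps after achieving the guarantee of Theorem 1.1, then*

$$\|A-CC^+A\|_2^2\le\|A-A_k\|_2^2+\epsilon\sqrt{2/k}\,\|A-A_k\|_F^2 .$$

*Proof.* Apply Lemma 2.3 starting from a step with $b_l\le\epsilon\tau$ and $f_l\le2\tau$. It gives $\|M_c\|_2^2\le2\epsilon^2\tau^2/k$. Now use (5). ■

## 4. Worst-Case Matrices

The proof of Lemma 3.1 suggests what the slowest run looks like: each step divides the largest eigenvalue of $M_l$ by about 3. We construct very short columns that make Greedy behave in this way. They barely affect the SVD, but Greedy normalizes them and prefers them to the others. The remaining columns carry a flat tail, as in the lower bounds of [5, 7].

Let $k\ge2$ and $K\ge4$, and set

$$\rho=3^{-1/(k-1)},\qquad T=\left\lfloor(k-1)\log_3(K^2/12)\right\rfloor,\qquad\Gamma=3\rho^{-T}.$$

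Then $\rho^k=\rho/3$ and $3\le\Gamma\le K^2/4$. Put $\gamma_t=\rho^t$ for $0\le t<T$, and $\gamma_t=\rho^t/(1-\rho^k)$ for $T\le t<T+k$. Indexing from zero, define $Y\in\mathbb R^{(T+k)\times k}$ by $Y_{ti}=\sqrt{\gamma_t}$ if $t\equiv i\pmod k$, and $Y_{ti}=0$ otherwise.

For $0\le l\le T$, let $Y_l$ be $Y$ with its first $l$ rows set to zero. Summing geometric series shows that $\Lambda_l=Y_l^TY_l$ is diagonal, with entries $\rho^t/(1-\rho^k)$ for $l\le t<l+k$, in some order. Consequently,

$$\frac{\operatorname{tr}\Lambda_l^2}{\operatorname{tr}\Lambda_l}=\rho^l\,\frac{1+\rho^k}{(1+\rho)(1-\rho^k)}=\rho^l\,\frac{3+\rho}{3+2\rho-\rho^2}<\rho^l.\tag{12}$$

Let $\lambda$ be the smallest diagonal entry of $\Lambda_T$. The largest entry of $\Lambda_0$ is then $\Gamma\lambda$.

Let $N\ge2k$ be a power of two. Let $H\in\mathbb R^{N\times k}$ have orthonormal columns and entries $\pm1/\sqrt N$, taken from a Hadamard matrix. Let $E$ consist of the first $T$ columns of $I_{T+k}$. With $\nu^2=k\lambda/N$ and $\eta>0$, define

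$$A=\begin{pmatrix}YH^T&\eta E\\ \nu(I_N-HH^T)&0\end{pmatrix}.$$

We call the first $N$ columns *long* and the last $T$ columns *short*.

At $\eta=0$, the matrix $AA^T$ is block diagonal with blocks $YY^T$ and $\nu^2(I-HH^T)$. Since $\nu^2<\lambda$, there is a gap after its $k$th eigenvalue. Therefore, as $\eta\to0$,

$$A_kA_k^T\to\begin{pmatrix}YY^T&0\\0&0\end{pmatrix},\qquad\tau\to\tau_0:=(N-k)\nu^2.\tag{13}$$

**Lemma 4.1.** *For small $\eta>0$, the matrix $A$ has full column rank, $\mu(A)\le K$ and $\kappa\le K$.*

*Proof.* We have $\operatorname{tr}\Lambda_0\le k\Gamma\lambda$ and $k\lambda/2\le\tau_0\le k\lambda$. So $\kappa^2\to\operatorname{tr}\Lambda_0/\tau_0\le2\Gamma<K^2$.

Every long column has squared norm $\omega^2=(\operatorname{tr}\Lambda_0+\tau_0)/N\le(\Gamma+1)\nu^2$. Combine the normalized long columns with coefficients $y$, and the normalized short columns with coefficients $z$. Writing $x=H^Ty/\omega$, the result is

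$$u=\begin{pmatrix}Yx+Ez\\(\nu/\omega)(I-HH^T)y\end{pmatrix}.$$

Discarding the first $T$ coordinates gives

$$\|u\|_2^2\ge\lambda\|x\|_2^2+\frac{\nu^2}{\omega^2}\|(I-HH^T)y\|_2^2\ge\frac{\nu^2}{\omega^2}\|y\|_2^2 .$$

Thus $\|y\|_2^2\le(\Gamma+1)\|u\|_2^2$ and $\|Yx\|_2^2\le\Gamma\lambda\|x\|_2^2\le\Gamma\|u\|_2^2$. It follows that $\|z\|_2\le(1+\sqrt\Gamma)\|u\|_2$. Altogether,

$$\|y\|_2^2+\|z\|_2^2\le3(\Gamma+1)\|u\|_2^2\le K^2\|u\|_2^2 .$$

So the normalized matrix has full column rank, and its least singular value is at least $1/K$. ■

**Lemma 4.2.** *For small $\eta>0$, the first $T$ choices of Greedy with target $U_k\Sigma_k$ are the short columns.*

*Proof.* Suppose that the short columns $0,\dots,l-1$ have been chosen, with $l<T$. The unit vectors $v$ of the candidates do not depend on $\eta$, and their scores are $v^TA_kA_k^Tv$. By (13), the score of the short column $t\ge l$ tends to $\rho^t$. Since all entries of $H$ have the same magnitude, the score of every long column tends to

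$$\frac{\operatorname{tr}\Lambda_l^2}{\operatorname{tr}\Lambda_l+\tau_0}.$$

This is less than $\rho^l$ by (12). So for small $\eta$, the short column $l$ is the unique best choice. Only finitely many strict inequalities are involved, and the lemma follows by induction. ■

After all these steps, almost $k/\epsilon$ further columns are needed, however they are chosen.

**Lemma 4.3.** *If $C$ consists of all the short columns and $j\le N-k$ long columns, then*

$$\|A-CC^+A\|_F^2\ge\left(1+\frac k{k+j}-\frac j{N-k}\right)\tau_0 .$$

*Proof.* After the short columns are projected out, the long columns have Gram matrix $Q=H\Lambda_TH^T+\nu^2(I-HH^T)$. With $\alpha=1-\nu^2/\lambda=1-k/N$, we have $Q^{-1}\preceq\nu^{-2}(I-\alpha HH^T)$.

Let $S$ index the $N-j$ long columns that were not chosen, and let $H_S$ consist of the corresponding rows of $H$. The Gram matrix of their final residuals is the Schur complement $((Q^{-1})_{SS})^{-1}$. Hence

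$$\|A-CC^+A\|_F^2\ge\nu^2\operatorname{tr}\left[(I-\alpha H_SH_S^T)^{-1}\right]=\nu^2\left(N-j-k+\operatorname{tr}Z^{-1}\right),$$

where $Z=I_k-\alpha H_S^TH_S$ is positive definite. Now

$$\operatorname{tr}Z=k-k\left(1-\frac kN\right)\left(1-\frac jN\right)\le\frac{k(k+j)}N,$$

so $\operatorname{tr}Z^{-1}\ge k^2/\operatorname{tr}Z\ge kN/(k+j)$. Substituting $\nu^2=\tau_0/(N-k)$ completes the proof. ■

**Proof of Theorem 1.2:** Let $j=\lceil k/\epsilon\rceil-k-1\ge0$, so that $k/(k+j)>\epsilon$. Choose $N\ge k+j$ so large that the factor in Lemma 4.3 exceeds $1+\epsilon$. Then choose $\eta$ so small that Lemmas 4.1 and 4.2 apply and the bound of Lemma 4.3 exceeds $(1+\epsilon)\tau$. The first $T+j$ choices of Greedy do not achieve the required error, so at least

$$T+j+1\ge T+\frac k\epsilon-k$$

columns are needed. Finally, $T\ge(k-1)\log_3K^2-3k$, because $\log_312<3$. ■

A second family shows that the factor $\sqrt k$ in (4) belongs to the algorithm. Its top $k$ singular values are equal, so Equalized coincides with the algorithm of [1].

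**Theorem 4.4.** *For all $c\ge k\ge2$, there is a matrix $A$ with $\sigma_1=\dots=\sigma_k$ on which the first $c$ choices of Greedy with target $U_k\Sigma_k$ satisfy*

$$\|A-CC^+A\|_2^2\ge\|A-A_k\|_2^2+\frac{\sqrt k}{10c}\|A-A_k\|_F^2 .$$

*Proof.* Let $u\in\mathbb R^N$ have all entries $1/\sqrt N$. Put $t_1=k$ and $t_2=\dots=t_k=1$. Let $A$ be block diagonal with the $k$ blocks

$$\sqrt L\,uu^T+\sqrt{t_i/N}\,(I-uu^T),$$

where $L$ and $N$ are large. Then $\tau<2k-1$ and $\sigma_{k+1}^2=k/N$. The target in each block is $\sqrt L\,u$.

A coefficient vector $x$ supported on $j\ge1$ given columns, with $u^Tx=s$, has least possible squared norm $Ns^2/j$. So any $j$ columns of block $i$ fit its target with squared error

$$e_i(j)=\min_s\left\{L(1-s)^2+t_is^2\left(\frac1j-\frac1N\right)\right\},$$

which tends to $t_i/j$ as $L,N\to\infty$. Also $e_i(0)=L$. For large $L$ and $N$, Greedy therefore starts with one column from each block. After that, the score of a new column in a block with $1\le j\le c$ chosen columns lies strictly between $t_i/(j+1)^2$ and $t_i/j^2$.

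Let $j_i\ge1$ be the number of columns chosen from block $i$ after $c$ steps. If $j_1\ge2$, compare the scores at the last choice from block 1. This gives $k/(j_1-1)^2>1/(j_i+1)^2\ge1/(2j_i)^2$ for all $i\ge2$. Some such $j_i$ is at most $c/(k-1)\le2c/k$. Hence

$$j_1\le1+\frac{4c}{\sqrt k}\le\frac{5c}{\sqrt k},$$

and this also holds if $j_1=1$. As $L,N\to\infty$,

$$\|A-CC^+A\|_2^2\ge e_1(j_1)\ge\frac{k^{3/2}}{5c}-o(1)=\frac{\sqrt k}{10c}\cdot2k-o(1).$$

Since $\tau<2k-1$ and $\sigma_{k+1}\to0$, the theorem follows. ■

## 5. Conclusion

We have found the worst-case number of columns used by the greedy approximation of SVD, including its leading constants as $k$ and $1/\epsilon+\log\mu(A)$ grow. Coherence costs an additive term of about $k\log_3\mu^2(A)$. A logarithmic cost is unavoidable for the original algorithm when $k\ge2$, and equalizing the top singular values removes it at no asymptotic cost in time.

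Two gaps remain. For fixed $k$, our bounds place the coefficient of $\log_3\mu^2(A)$ between $k-1$ and $k$. For Equalized, we do not know the best constant in (3) when $c/k$ is moderate. It would also be useful to study the effect of equalization in floating-point arithmetic and on real data.
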